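\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\TV{\mathrm{TV}}
\newcommand{\spara}[1]{\paragraph{#1}}

\title{One Exponential Moment Suffices: A Short Proof of the\\
Sample Bound for Discretized Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time Markov chain is often recorded only at regularly spaced
times, so its rates must be learned from data in which some jumps are
invisible. In their work on mixtures of such chains, Spaeh and Tsourakakis
prove that
$O\big(\frac{\kappa^2}{\epsilon^3}(n+\frac{\kappa^2}{\epsilon})\log(Ln)\big)$
observed transitions from a state determine the joint law of its holding time
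and its successor up to total variation distance $\epsilon$. Here $n$ is the
number of states, $L$ is the number of chains, and $\kappa$ is the ratio of
the largest exit rate to the smallest.

We give a one-page proof of this theorem that uses only Taylor's formula, the
Markov property and Markov's inequality. A single exponential moment controls
the discretization bias and the sampling error together, even though the
number of samples depends on the data. For the original estimator and
discretization, the proof needs only
$O\big(\frac{\kappa^2}{\epsilon^3}(n+\log\frac1\delta)\big)$ transitions at
failure probability $\delta$. A coarser discretization replaces $\kappa^2$ by
$\kappa$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Continuous-time Markov chains (CTMCs) describe systems that change state at
random moments, such as queues, molecules, or listeners moving between songs.
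When the data come from several populations, it is natural to give each
population its own chain. Spaeh and Tsourakakis~\cite{ST24} study how to learn
the resulting mixture, and apply it to listening histories and to passing in
basketball.

In their model, there are $L$ rate matrices $\mathbf K=(K^1,\dots,K^L)$ on the
states $[n]=\{1,\dots,n\}$. A trail picks a chain and a starting state at
random and then follows that chain. The learner sees its state once every
$\tau$ time units. If $\tau$ is large, several jumps can hide between two
observations. If $\tau$ is small, most observations show no movement. How many
observations are needed to learn the rates, once we know which chain produced
each trail?

The main estimation theorem of~\cite{ST24}, Theorem~1 there, answers this
question. Let $K_{\max}$ and $K_{\min}$ be the largest and smallest exit
rates, let $\kappa=K_{\max}/K_{\min}$, and let $0<\epsilon<1$. Write
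$c^\ell_y$ for the number of observed transitions from state $y$ in chain
$\ell$. The theorem states that if
\begin{equation}
\label{eq:source}
  \tau=\frac{\epsilon}{100\kappa K_{\max}}
  \qquad\text{and}\qquad
  c^\ell_y=\Omega\left(\frac{\kappa^2}{\epsilon^3}
     \Big(n+\frac{\kappa^2}{\epsilon}\Big)\log(Ln)\right),
\end{equation}
then, with high probability, the row $K^\ell_y$ is recovered up to total
variation distance $\epsilon$.

The original proof estimates the holding probability and the distribution of
the successor separately, each with its own accuracy parameter. It uses four
Chernoff bounds, two of them to count the ``bad'' transitions that hide
several jumps, and it invokes the sample complexity of learning a discrete
distribution. It then combines the two estimates by splitting the total
variation integral into three error terms.

We treat the row as one vector and never classify the transitions. This has
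three benefits.

\begin{enumerate}
\item The proof is short and self-contained. It consists of one moment bound
(Lemma~\ref{lem:moment}), one pointwise comparison of two densities
(Lemma~\ref{lem:tv}), and one application of Markov's inequality.

\item The conclusion is stronger. With the same estimator and the same $\tau$,
the term $\kappa^4/\epsilon^4$ in \eqref{eq:source} disappears and the
logarithm becomes additive. Moreover, every $\tau\le\epsilon/(10K_{\max})$ is
allowed (Theorem~\ref{thm:main} and Corollary~\ref{cor:source}).

\item The count $c^\ell_y$ depends on the very transitions that it counts. The
original Chernoff bounds treat it as fixed. Our proof covers a random count
with no additional step.
\end{enumerate}

The other theorems of~\cite{ST24} concern the clustering of unlabeled trails
and an approximation of the likelihood. We neither use nor reprove them. All
our proofs appear in Appendix~\ref{sec:proofs}.

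\begin{table}[ht]
\centering
\caption{Main symbols.}
\label{tab:symbols}
\medskip
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$, $L$, $r$, $m$ & numbers of states, chains, trails, and observations per trail\\
$\tau$ & time between consecutive observations\\
$K=K^\ell$, $y$ & the chain and the state under study\\
$\lambda=|K_{yy}|$ & exit rate of $y$\\
$c_z$ & number of transitions from $y$ to $z$ in chain $\ell$\\
$c=c^\ell_y$ & number of all transitions from $y$ in chain $\ell$\\
$\|\cdot\|$ & $\ell_1$ norm over the coordinates $z\ne y$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Definitions and Notation}

We follow the setting of~\cite{ST24}; Table~\ref{tab:symbols} lists the
symbols. A \emph{rate matrix} $K\in\R^{n\times n}$ has nonnegative
off-diagonal entries and zero row sums. It therefore acts on a vector
$v\in\R^n$ by
\begin{equation}
\label{eq:gen}
  (Kv)_w=\sum_{z\ne w}K_{wz}(v_z-v_w).
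\end{equation}
The transition probabilities over time $t\ge0$ form the stochastic matrix
$e^{tK}$~\cite{Nor97}. We put $K_{\max}=\max_{\ell,w}|K^\ell_{ww}|$ and
$K_{\min}=\min_{\ell,w}|K^\ell_{ww}|$. We assume $n\ge2$ and $K_{\min}>0$; the
latter holds whenever the chains are irreducible, as they are in~\cite{ST24}.
Logarithms are natural.

The data are $r$ independent discretized trails
$\mathbf x=(x_{i\tau})_{0\le i<m}$, each labeled with its chain. The starting
probabilities are arbitrary. A \emph{transition} is a pair of consecutive
observations in one trail, equal or not. Fix a chain $\ell$ and a state $y$,
and write $K=K^\ell$ and $\lambda=|K_{yy}|$. For each $z\in[n]$, including
$z=y$, let $c_z$ count the transitions from $y$ to $z$ in the trails of chain
$\ell$. Their total is $c=c^\ell_y=\sum_z c_z$.

Starting from $y$, the destination $z\ne y$ and the time $t$ of the first jump
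have joint density $K_{yz}e^{tK_{yy}}$. Rows are compared through these
densities:
\[
  \TV(K_y,K'_y)\coloneqq\frac12\sum_{z\ne y}\int_0^\infty
  \big|K_{yz}e^{tK_{yy}}-K'_{yz}e^{tK'_{yy}}\big|\,dt .
\]
The \emph{recovery error} between two mixtures is the average of this distance
over all $Ln$ rows, minimized over relabelings of the chains. Finally,
$\|v\|\coloneqq\sum_{z\ne y}|v_z|$, so that $\|K_y\|=\lambda$.

\section{Related work}
\label{sec:rel}

The closest work is~\cite{ST24}, and we know of no other proof of its
Theorem~1. Our tools are classical and are credited below. Our contribution is
to combine them so that the case analysis of the original proof is not needed.

\spara{Learning mixtures of Markov chains}
In discrete time, mixtures can be learned from trails of length
three~\cite{GKV16,ST23} or by clustering long trails~\cite{KTT23,LJPY25}.
Spaeh, Sotiropoulos and Tsourakakis~\cite{SST24} treat discrete and continuous
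time together through hitting times. These works address the unmixing of
trails, which we take as given.

\spara{Estimating a rate matrix}
Under continuous observation, the maximum likelihood estimate of a rate is the
number of jumps divided by the occupation time~\cite{Alb62}. Our estimator
$\tilde K$ below is the familiar discretized version of this ratio. Likelihood
methods for discrete observations are developed in~\cite{BS05,MP15,BB26}.

\spara{Concentration of transition counts}
Bounding an $\ell_1$ error by a union over subsets, or equivalently over sign
vectors, is a standard device~\cite{WOSVW03}. It also appears in the analysis
of very long trails in~\cite{ST24}. Compensating an exponential moment step by
step, so that the amount of data may be random, is the method behind
Freedman's inequality~\cite{Fre75}. Martingale bounds for empirical transition
matrices are given by Wolfer and Kontorovich~\cite{WK21} and, for several
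trails, by Leskel\"a and Dreveton~\cite{LD26}. The usual worst-case rate of
$n/\alpha^2$ samples for $\ell_1$ error $\alpha$ does not by itself yield
\eqref{eq:source}. We need $\alpha$ of order $\epsilon\lambda\tau$, which for
the slowest state would cost order $n\kappa^4/\epsilon^4$ samples.

\spara{Comparing exponential clocks}
The ratio of a sum of minima to a sum of maxima in the proof of
Lemma~\ref{lem:tv} is the weighted Jaccard similarity. Its role as an
agreement probability is well known from coordinated sampling and from
couplings by shared clocks~\cite{KT02,CKS09,AS19}. Lemma~\ref{lem:tv} is this
idea written in terms of densities.

\section{Proposed methods}
\label{sec:proposed}

\spara{Estimators}
The most direct estimator divides each count by the time attributed to $y$:
\[
  \tilde K_{yz}\coloneqq\frac{c_z}{c\tau}\quad(z\ne y),
  \qquad
  \tilde K_{yy}\coloneqq-\sum_{z\ne y}\tilde K_{yz},
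\]
with $\tilde K_y=0$ if $c=0$. Let $u\coloneqq\tau\|\tilde K_y\|$ be the
fraction of the $c$ transitions that end outside $y$. The estimator
$\hat K_y$ of~\cite[Appendix~B]{ST24} takes the exit rate to be
$-\log(1-u)/\tau$ and distributes it over the states $z\ne y$ in proportion to
$c_z$. It is thus a rescaling of $\tilde K_y$:
\begin{equation}
\label{eq:rescale}
  \hat K_y=\frac{-\log(1-u)}{u}\,\tilde K_y .
\end{equation}
For $u\in\{0,1\}$ we set $\hat K_y=\tilde K_y$. We analyze $\tilde K_y$, and
the guarantee carries over to $\hat K_y$ because the factor in
\eqref{eq:rescale} is close to one.

\subsection{Discretization}
\label{subsec:disc}

A Chernoff argument needs the moment generating function of a single
observation. For a CTMC this is an entry of $e^{\tau K}g$ for a suitable
vector $g$, so we can expand it in $\tau$. The linear term gives the true
rates and the sampling error, and the remainder accounts for all hidden jumps.
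If $\tau K_{\max}$ is at most the parameter $\eta$ of the generating function,
both errors are $O(\eta^2\lambda\tau)$. This leads to our only probabilistic
estimate.

\begin{lemma}
\label{lem:moment}
If $0<\tau K_{\max}\le\eta\le1$, then
\[
  \E\exp\Big(\eta\tau c\,\big(\|\tilde K_y-K_y\|-4\eta\lambda\big)\Big)
  \le 2^{n-1}.
\]
\end{lemma}

The count $c$ is inside the expectation, so we never condition on it. Next, a
small relative $\ell_1$ error is all that the total variation distance
requires.

\begin{lemma}
\label{lem:tv}
For every rate matrix $K'$, we have $\TV(K_y,K'_y)\le\|K_y-K'_y\|/\lambda$.
\end{lemma}

Markov's inequality turns the two lemmas into the main result.

\begin{theorem}
\label{thm:main}
Let $0<\epsilon,\delta<1$ and $0<\tau\le\epsilon/(10K_{\max})$. For a chain
$\ell$ and a state $y$, put
\[
  N\coloneqq\frac{100\,\big(n+\log(1/\delta)\big)}{\epsilon^2\,|K^\ell_{yy}|\,\tau}.
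\]
With probability at least $1-\delta$, the following holds: if $c^\ell_y\ge N$,
then $\TV(K^\ell_y,\tilde K^\ell_y)\le\epsilon$ and
$\TV(K^\ell_y,\hat K^\ell_y)\le\epsilon$.
\end{theorem}

A fixed number $c\ge N$ of independent transitions from $y$ is the special
case of $c$ trails of length two that start at $y$ in chain $\ell$. The
estimates are then accurate with probability at least $1-\delta$. For longer
trails, the theorem bounds the probability of having enough transitions and a
poor estimate. One cannot instead condition on $c\ge N$: for a single trail
with $m-1=\lceil N\rceil$, that event leaves at most one departure from $y$ in
the data.

\begin{corollary}
\label{cor:source}
In Theorem~\ref{thm:main},
\[
  N\le\frac{10^4\kappa^2}{\epsilon^3}\Big(n+\log\frac1\delta\Big)
  \ \text{ if }\ \tau=\frac{\epsilon}{100\kappa K_{\max}},
  \qquad
  N\le\frac{10^3\kappa}{\epsilon^3}\Big(n+\log\frac1\delta\Big)
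  \ \text{ if }\ \tau=\frac{\epsilon}{10K_{\max}}.
\]
In particular, Theorem~1 of~\cite{ST24} holds, with failure probability
$(Ln)^{-k}$ for any constant $k>0$.
\end{corollary}

\subsection{Recovery}
\label{subsec:recovery}

If the transitions are spread evenly over chains and states, we recover the
whole mixture. With the first value of $\tau$ above and constant $\gamma$, the
next statement implies Corollary~1 of~\cite{ST24}.

\begin{corollary}
\label{cor:mixture}
Let $\epsilon,\delta,\tau$ be as in Theorem~\ref{thm:main}, let $\gamma>0$,
and let
\[
  r\ge\frac{Ln}{\gamma m}\cdot
  \frac{100\,\big(n+\log(Ln/\delta)\big)}{\epsilon^2K_{\min}\tau}.
\]
With probability at least $1-\delta$, the following holds: if
$c^\ell_y\ge\gamma rm/(Ln)$ for all $\ell$ and $y$, then
$\tilde{\mathbf K}$ and $\hat{\mathbf K}$ both have recovery error at most
$\epsilon$.
\end{corollary}

\section{Conclusion}

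The sample bound of Spaeh and Tsourakakis follows from a second-order
expansion of one moment generating function and an elementary comparison of
densities. The same argument improves the dependence on $\kappa$, $\epsilon$
and $\log(Ln)$. Like the original theorem, it assumes correctly labeled
trails. It would be interesting to find an equally short analysis for counts
that are weighted by an estimated soft clustering.

\newpage
\appendix

\section{Proofs from Section~\ref{sec:proposed}}
\label{sec:proofs}

We use $1+x\le e^x$ for all real $x$, and $e^x\le1+x+x^2$ for $|x|\le1$.

\medskip\noindent
{\sc Lemma}~\ref{lem:moment}.
\emph{If $0<\tau K_{\max}\le\eta\le1$, then
$\E\exp\big(\eta\tau c\,(\|\tilde K_y-K_y\|-4\eta\lambda)\big)\le2^{n-1}$.}

\begin{proof}
Fix signs $\sigma_z\in\{-1,1\}$ for $z\ne y$, and put $\sigma_y=0$. Let
$g_z\coloneqq e^{\eta\sigma_z}$ and $\phi(t)\coloneqq(e^{tK}g)_y$. Then
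$\phi(0)=1$, and by \eqref{eq:gen},
\[
  \phi'(0)=\sum_{z\ne y}K_{yz}(e^{\eta\sigma_z}-1)
  \le\eta\sum_{z\ne y}\sigma_zK_{yz}+\eta^2\lambda .
\]
Any two entries of $g$ differ by at most $e^\eta-e^{-\eta}\le3\eta$, so
\eqref{eq:gen} gives $\|Kg\|_\infty\le3\eta K_{\max}$. Multiplication by the
stochastic matrix $e^{tK}$ preserves this bound. Using \eqref{eq:gen} once
more, we get $\phi''(t)=(Ke^{tK}Kg)_y\le6\eta K_{\max}\lambda$ for all
$t\ge0$. Since $\tau K_{\max}\le\eta$, Taylor's formula yields
\[
  \phi(\tau)\le1+\tau\phi'(0)+3\eta^2\lambda\tau\le e^{\beta},
  \qquad\text{where}\quad
  \beta\coloneqq\eta\tau\Big(\sum_{z\ne y}\sigma_zK_{yz}+4\eta\lambda\Big).
\]

Condition on the labels, and reveal the trails of chain $\ell$ one after
another, one observation at a time. Give an observation $z$ the factor
$g_ze^{-\beta}$ if it directly follows an observation $y$ in the same trail,
and the factor $1$ otherwise. The past determines which case applies. In the
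first case, the Markov property shows that the factor has conditional mean
$\phi(\tau)e^{-\beta}\le1$. By successive conditioning, the product of all
factors has expectation at most $1$. This product is
\[
  W_\sigma=\exp\Big(\eta\sum_{z\ne y}\sigma_zc_z-\beta c\Big)
  =\exp\Big(\eta\tau c\,\Big(\sum_{z\ne y}\sigma_z(\tilde K_{yz}-K_{yz})
     -4\eta\lambda\Big)\Big).
\]
The random variable in the lemma equals
$\max_\sigma W_\sigma\le\sum_\sigma W_\sigma$, and there are $2^{n-1}$ choices
of $\sigma$.
\end{proof}

\noindent
{\sc Lemma}~\ref{lem:tv}.
\emph{For every rate matrix $K'$, we have
$\TV(K_y,K'_y)\le\|K_y-K'_y\|/\lambda$.}

\begin{proof}
If $K'_y=0$, the claim reads $\frac12\le1$. Otherwise, let
$A\coloneqq\sum_{z\ne y}\min(K_{yz},K'_{yz})$ and
$B\coloneqq\sum_{z\ne y}\max(K_{yz},K'_{yz})$. Both exit rates are at most
$B$. Hence both probability densities are at least
$\min(K_{yz},K'_{yz})\,e^{-Bt}$, a function of $(z,t)$ with total mass $A/B$.
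Therefore
\[
  \TV(K_y,K'_y)\le1-\frac AB=\frac{\|K_y-K'_y\|}{B}
  \le\frac{\|K_y-K'_y\|}{\lambda}. \qedhere
\]
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Take $\eta=\epsilon/10$. If $c\ge N$ and $\|\tilde K_y-K_y\|>5\eta\lambda$,
then the random variable in Lemma~\ref{lem:moment} exceeds
$\exp(\eta^2\lambda\tau N)=e^n/\delta$. By Markov's inequality, this has
probability at most $\delta$. Outside this event, $c\ge N$ implies
\begin{equation}
\label{eq:good}
  \|\tilde K_y-K_y\|\le\epsilon\lambda/2,
\end{equation}
and Lemma~\ref{lem:tv} proves the claim for $\tilde K_y$.

Under \eqref{eq:good}, the number $u=\tau\|\tilde K_y\|$ satisfies
$0<u\le2\lambda\tau\le\frac15$. Thus $0\le-\log(1-u)-u\le u^2$, and
\eqref{eq:rescale} gives
\[
  \|\hat K_y-\tilde K_y\|=\frac{-\log(1-u)-u}{\tau}
  \le4\lambda^2\tau\le\epsilon\lambda/2 .
\]
Hence $\|\hat K_y-K_y\|\le\epsilon\lambda$, and Lemma~\ref{lem:tv} proves the
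claim for $\hat K_y$.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:source})]
Both values of $\tau$ are allowed because $\kappa\ge1$. Since
$\lambda\ge K_{\min}$, they give $\lambda\tau\ge\epsilon/(100\kappa^2)$ and
$\lambda\tau\ge\epsilon/(10\kappa)$, respectively, and the bounds on $N$
follow. For $\delta=(Ln)^{-k}$ we have
$n+\log(1/\delta)\le(k+2)\,n\log(Ln)$. So \eqref{eq:source}, with a large
enough implied constant, ensures $c\ge N$.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:mixture})]
Apply Theorem~\ref{thm:main} to each of the $Ln$ rows with failure probability
$\delta/(Ln)$, and take a union bound. The assumption on $r$ makes
$\gamma rm/(Ln)$ at least the threshold $N$ of every row. If every row has
error at most $\epsilon$, so does their average.
\end{proof}

\section{Dependence on the discretization}
\label{sec:tau}

This section is not needed for the proofs. It explains why the shorter
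argument also gives a better bound.

First, the analysis in~\cite{ST24} bounds the probability of two jumps in one
interval by $K_{\max}^2\tau^2$. To make this an $\epsilon$-fraction of the
jump probability, which is about $\lambda\tau$, it takes $\tau$ of order
$\epsilon/(\kappa K_{\max})$. However, the first of the two jumps must leave
$y$, and so it has rate $\lambda$. Our bound on $\phi''$ retains this factor,
which is why $\tau$ of order $\epsilon/K_{\max}$ is small enough.

Second, the term $\kappa^4/\epsilon^4$ in \eqref{eq:source} comes from
estimating the holding probability $e^{-\lambda\tau}$ to relative accuracy of
order $\epsilon^2/\kappa^2$. That probability is close to one, so the
indicator of holding has variance only of order $\lambda\tau$. The
multiplicative Chernoff bound used in~\cite{ST24} does not exploit this. In
our proof, the choice $\sigma_y=0$ does: a transition that stays at $y$
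contributes nothing to the signed sum.

\end{document}
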